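\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{\bf Recovering Unobserved Criteria\\ from Random Weighted Compromises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker chooses from finite menus in a connected open subset of $\R^m$ by maximizing a randomly weighted sum of $d$ criteria. The analyst knows neither the criteria, nor their number, nor the distribution of the weights, and no numeraire or error term supplies a utility scale. We assume that the criteria are continuously differentiable, that no weighted sum is constant on an open set, and that alternatives with different scores tie with probability zero. Among models whose criteria are in conflict, a condition that holds whenever the weights have full support, choice frequencies identify $d$. For $d\geq3$ they also identify the criteria up to an invertible affine transformation, through an explicit formula, even if $d>m$. Among models with analytic criteria whose Jacobian has rank at least two somewhere, and with a density of weights whose support has nonempty interior, no conflict assumption is needed and the distribution of the weights is identified too. For two opposite criteria on an interval, with nonnegative weights covering all trade-offs, identification fails exactly when the scores lie on a conic, as in the ideal-point model on a line.
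\end{abstract}

\section*{Introduction}

A decision maker (DM) who cares about several things must trade them off, and she does not strike the same balance every time. Taste competes with health, and her own payoff competes with that of others. Models of such behavior usually begin by writing the criteria down. Petralia (2024) objects that the criteria should instead be learned from choices. In his \emph{compromise-based Random Utility Models} the DM randomizes over a prescribed list of rankings of a finite set, leading from her preference to its reverse. He shows that the preference is identified once three of these rankings are used. This success relies on a rigid structure: there are two criteria, one reverses the other, and the analyst knows how they are combined.

We ask whether the criteria can be recovered when their number and shape are unknown and the trade-off has an unknown distribution. We study the standard form of compromise, a weighted sum with random weights, on a continuum of alternatives. With observed criteria this is the random expected utility model of Gul and Pesendorfer (2006), or the pure characteristics model of Berry and Pakes (2007). With unobserved criteria there are two obstacles. First, the data record one choice at a time, so no ranking is ever seen. Second, each realized utility matters only ordinally, while the criteria to be recovered are cardinal. The following examples show what can happen.

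\begin{example}[\emph{Taste, health and cost}]\label{ex:food}
The DM picks a portion size from an interval. She maximizes $\beta_1u_1+\beta_2u_2+\beta_3u_3$, where the $u_k$ are unknown continuously differentiable functions, no nonzero combination of which is constant on a subinterval. Suppose that, unknown to the analyst, $\beta$ is a nondegenerate normal vector with mean zero. Then every binary menu is split evenly, whatever the criteria are. Nevertheless, choices reveal that there are three criteria. Menus of at most four portions then determine the linear span of $1,u_1,u_2,u_3$.
\end{example}

\begin{example}[\emph{Left vs right}]\label{ex:line}
The DM draws an ideal point $\theta\in\R$ and picks the closest available $x\in\R$. For any $\lambda>0$, give the criteria $(-e^{-\lambda x},-e^{\lambda x})$ the weights $(e^{\lambda\theta},e^{-\lambda\theta})$. The weighted sum is $-2\cosh\lambda(x-\theta)$. Thus every $\lambda$ explains the same choices, although different values of $\lambda$ give criteria with different spans.
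\end{example}

\begin{example}[\emph{Keeping vs giving}]\label{ex:dictator}
A dictator keeps a share $x\in(0,1)$ and maximizes $\alpha f(x)+(1-\alpha)g(1-x)$, where $\alpha$ has an unknown positive density on $(0,1)$. If $f=g=\log$, binary choices determine the span of $1$, $f(x)$ and $g(1-x)$ among models of this form. If $f=g=\sqrt{\,\cdot\,}$, a continuum of pairs of opposite criteria, with different spans, explain her choices from all menus. The reason is that $(\sqrt x,\sqrt{1-x})$ lies on a circle.
\end{example}

Our main result, Theorem~\ref{thm:main}, shows that Example~\ref{ex:food} is typical. It concerns continuously differentiable criteria with no thick indifference sets and no ties of positive probability between different scores. The criteria must be in conflict, which is automatic when the weights have full support. Then the number of criteria is identified, and three or more criteria are identified up to an affine transformation. The proof is constructive. Frequencies of switching among nearly tied alternatives reveal marginal rates of substitution, and one such rate divided by the derivative of another is a cardinal criterion.

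Theorem~\ref{thm:analytic} treats analytic criteria whose Jacobian has rank at least two somewhere, and weights with a density whose support has nonempty interior. In this class the whole model is identified, with no conflict assumption. Theorem~\ref{thm:conic} settles the case closest to Petralia's: two opposite criteria on an interval, with nonnegative weights covering all trade-offs. These are identified if and only if their scores do not lie on a conic.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} presents the model, the revealed trade-offs, the identification theorems, and a behavioral measure of the number of criteria. Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The set of \emph{alternatives} $X$ is a nonempty connected open subset of $\R^m$, with $m\geq1$. Its coordinates are only labels, and no monotonicity in them is assumed. A \emph{menu} is a nonempty finite subset of $X$. A \emph{stochastic choice} $\rho$ assigns to each menu $A$ a probability distribution $\rho(\cdot,A)$ on $A$. It is a \emph{Random Utility Model} (RUM) if $\rho(x,A)$ is the probability that $x$ is best in $A$ for a random ranking whose distribution does not depend on $A$ (Block and Marschak, 1960).

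We write $\Sp$ for the unit sphere of $\R^d$. Interiors and densities of measures on $\Sp$ are taken relative to $\Sp$. The derivative of $f$ in the direction $\xi\in\R^m$ is $\partial_\xi f$, and its Jacobian is $Df$. Analytic means real analytic. A \emph{conic} is the zero set in $\R^2$ of a nonzero polynomial of degree at most two.

\section{Weighted-compromise RUMs}\label{sec:model}

\begin{definition}\label{def:model}
A \emph{weighted compromise} among $d\geq2$ criteria is a pair $(u,\mu)$ such that
\begin{itemize}
\item[(i)] $u\colon X\to\R^d$ is continuously differentiable;
\item[(ii)] for no $\beta\neq0$ is $\beta\cdot u$ constant on a nonempty open set;
\item[(iii)] $\mu$ is a Borel probability on $\Sp$ that vanishes on every linear hyperplane.
\end{itemize}
It \emph{justifies} $\rho$ if $\rho(x,A)$ is the probability that $x$ is selected from $A$ by maximizing $\beta\cdot u$, where $\beta$ has distribution $\mu$ and ties are broken uniformly.
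\end{definition}

We call $u(x)$ the \emph{score} of $x$, and $\beta$ a \emph{weight}. By (iii), alternatives with different scores tie with probability zero. For analytic $u$, condition (ii) just says that $1,u_1,\dots,u_d$ are linearly independent.

One indeterminacy is unavoidable. Criteria $u$ and $v$ are \emph{equivalent} if $v=Lu+c$ for an invertible matrix $L$ and a vector $c$. In that case a distribution $\nu$ of weights for $v$ has an image $\nu^L$ under $\gamma\mapsto L^{\top}\gamma/|L^{\top}\gamma|$, and $(v,\nu)$ justifies the same choices as $(u,\nu^L)$.

Some disagreement among the criteria is also needed. If $X$ is an interval and every realized utility is strictly increasing, the DM always picks the largest alternative, and nothing cardinal can be learned.

\begin{definition}\label{def:conflict}
Alternatives $x_1,\dots,x_d$ form a \emph{full tie} for $\beta\in\Sp$ if their scores are affinely independent and $\beta\cdot u(x_1)=\dots=\beta\cdot u(x_d)$. The pair $(u,\mu)$ is \emph{conflicting} if every alternative belongs to a full tie for some weight in the interior of the support of $\mu$.
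\end{definition}

Any $d$ alternatives with affinely independent scores form a full tie for exactly two weights, $\beta$ and $-\beta$. Hence $(u,\mu)$ is conflicting whenever $\mu$ has full support. It is also conflicting whenever $u(X)$ is open and the support of $\mu$ has nonempty interior.

\subsection{Revealed trade-offs}

A \emph{frame} is a list $F=((x_1,\xi_1),\dots,(x_d,\xi_d))$ of alternatives and directions. It is \emph{transversal} if its alternatives form a full tie for some $\beta$, and $\beta\cdot\partial_{\xi_i}u(x_i)\neq0$ for all $i$. We choose the sign of $\beta$ that makes this number positive for $i=1$, and call $\beta$ the \emph{weight of $F$}. Weights of transversal frames are called \emph{pivotal}. The rates of substitution at $F$ are
\[
r_{ij}(F)=\frac{\beta\cdot\partial_{\xi_i}u(x_i)}{\beta\cdot\partial_{\xi_j}u(x_j)} .
\]
They belong to a single realization of the DM's utility, yet they can be read from aggregate data.

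Put $x_j(s)=x_j+s\xi_j$, and take a small box $B=\prod_j(a_j,b_j)$ near $0\in\R^d$. For an index $i$ and a set $S\subseteq\{1,\dots,d\}\setminus\{i\}$, consider the menu
\[
A_{i,S}(s)=\{x_i(s),\,x_1(a_1)\}\cup\{x_j(b_j):j\in S\}\cup\{x_j(a_j):j\notin S,\ j\neq i\},
\]
which has at most $d+1$ elements. Define
\[
M_i(B)=\int_{a_i}^{b_i}\sum_S(-1)^{|S|}\rho\bigl(x_i(s),A_{i,S}(s)\bigr)\,ds .
\]
Up to sign, the integrand counts the occasions on which $x_i(s)$ is ranked between $x_j(a_j)$ and $x_j(b_j)$ for every $j\neq i$. The alternative $x_1(a_1)$ serves to separate $\beta$ from $-\beta$. Let $B_\delta=(-\delta,\delta)^d$.

\begin{lemma}\label{lem:rates}
Let $(u,\mu)$ justify $\rho$, and let $F$ be a transversal frame. If the weight of $F$ is in the support of $\mu$, then for all $i,j$ we have $M_i(B_\delta)\neq0$ for small $\delta>0$, and
\[
r_{ij}(F)=\lim_{\delta\to0}\frac{M_j(B_\delta)}{M_i(B_\delta)} .
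\]
Otherwise $M_i(B_\delta)=0$ for all $i$ and all small $\delta>0$.
\end{lemma}

Rates of substitution are ordinal. The next lemma turns them into cardinal information.

\begin{lemma}\label{lem:formula}
Let $d\geq3$. Fix the first $d-1$ entries of a frame, and let the last entry $(y,\eta)$ vary. Wherever the frame is transversal and the derivative $\partial_\eta r_{12}$ with respect to $y$ is nonzero,
\[
-\frac{r_{d2}}{\partial_\eta r_{12}}=P(y).
\]
Here $P$ is the unique linear combination of $1,u_1,\dots,u_d$ that vanishes at $x_1,\dots,x_{d-1}$ and satisfies $\partial_{\xi_1}P(x_1)=1$ and $\partial_{\xi_2}P(x_2)=0$.
\end{lemma}

\begin{example}
Let $X=\R$ and $u(x)=(x,x^2,x^3)$, and let $\mu$ have full support. Take $x_1=0$, $x_2=1$, and all directions equal to $1$. The utility that ties $0$, $1$ and $y$ is proportional to $x(x-1)(x-y)$. By Lemma~\ref{lem:rates} the analyst observes $r_{12}=y/(1-y)$ and $r_{32}=-y$. Lemma~\ref{lem:formula} then returns the cubic $y(1-y)^2$, although the analyst never assumed that the criteria are polynomials.
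\end{example}

\subsection{Identification}

As the fixed entries of the frame vary, the functions obtained in this way span all the criteria. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $(u,\mu)$ be a conflicting weighted compromise among $d$ criteria. Let $(v,\nu)$ be any weighted compromise among $e\leq d$ criteria that yields the same choice probabilities on all menus with at most $d+1$ alternatives. Then $e=d$. If $d\geq3$, or if $d=2$ and $Du$ has rank two on a dense set, then
\begin{itemize}
\item[(i)] $v=Lu+c$ for an invertible matrix $L$ and a vector $c$;
\item[(ii)] $\nu^L$ and $\mu$ coincide on the set of weights that are pivotal for $u$.
\end{itemize}
\end{theorem}

In particular, any two conflicting justifications of a stochastic choice have the same number of criteria. If that number is at least three, their criteria are equivalent. No relation between $d$ and $m$ is required, and $\mu$ need not have a density. Example~\ref{ex:food} shows that binary menus would not be enough.

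Part (ii) cannot cover all weights in general. On an interval, for instance, the weights that produce a strictly increasing utility cannot be told apart. For analytic criteria, both this limitation and the need to assume conflict disappear as soon as the scores vary in two independent directions. Call $(u,\mu)$ \emph{multi-attribute} if $u$ is analytic, $Du$ has rank at least two at some point, $\mu$ has a density, and the support of $\mu$ has nonempty interior.

\begin{theorem}\label{thm:analytic}
Let $(u,\mu)$ and $(v,\nu)$ be multi-attribute weighted compromises among $d$ and $e$ criteria. Suppose that they yield the same choice probabilities on all menus with at most $\max\{d,e\}+1$ alternatives. Then $d=e$, $v=Lu+c$ for an invertible matrix $L$ and a vector $c$, and $\nu^L=\mu$.
\end{theorem}

Thus two attributes suffice to recover any finite number of analytic criteria and the joint distribution of their weights. Suppose in addition that the supports of $\mu$ and $\nu$ both consist of all nonnegative weights. Then $L^\top$ maps the nonnegative orthant onto itself, so it only permutes and rescales coordinates. In this case \emph{each} criterion is identified, up to its label, origin and unit.

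We now turn to two opposite criteria on a line, which are not covered by the identification statements above.

\begin{definition}
Let $X$ be an open interval. A weighted compromise between two criteria is an \emph{opposition} if $u_1'>0>u_2'$, the weights are almost surely nonnegative, and the support of $\mu$ contains every nonnegative weight that ties two distinct alternatives.
\end{definition}

\begin{theorem}\label{thm:conic}
Let $(u,\mu)$ be an opposition.
\begin{itemize}
\item[(i)] If $u(X)$ is not contained in a conic, then every opposition with the same binary choice probabilities has criteria equivalent to $u$.
\item[(ii)] If $u(X)$ is contained in a conic, then a continuum of oppositions with pairwise inequivalent criteria yield the same choice probabilities as $(u,\mu)$ on all menus.
\end{itemize}
\end{theorem}

In case (ii) the proof shows that, after a change of scale on $X$, the choice between two alternatives depends only on their order and their midpoint. So the exception is Example~\ref{ex:line}, or its counterpart in which the DM picks the farthest alternative. Among conflicting analytic models, conics are the only obstacle.

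\begin{corollary}\label{cor:all}
Let $(u,\mu)$ and $(v,\nu)$ be conflicting weighted compromises with analytic criteria that justify the same stochastic choice. Then $u$ and $v$ are equivalent, except possibly when $d=2$ and $u(X)$ is contained in a conic.
\end{corollary}

\subsection{Degree of conflict}

Lemmas~\ref{lem:rates} and~\ref{lem:formula} take the number of criteria as an input. It too can be computed from $\rho$. For disjoint finite sets $Y$ and $Z$ not containing $x$, let
\[
q(x;Y,Z)=\sum_{S\subseteq Y}(-1)^{|S|}\rho\bigl(x,\{x\}\cup Z\cup S\bigr).
\]
In a RUM this Block--Marschak sum is the probability that $x$ is ranked below all of $Y$ and above all of $Z$.

\begin{definition}
Distinct alternatives $x_1,\dots,x_k$ are \emph{revealed tied} if there are $y_j\neq z_j$ arbitrarily close to $x_j$, for $j=2,\dots,k$, such that $q(x_1;\{y_2,\dots,y_k\},\{z_2,\dots,z_k\})>0$. The \emph{degree of conflict} $dc(\rho)$ is the supremum of the $k\geq1$ for which the revealed tied lists have nonempty interior in $X^k$.
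\end{definition}

\begin{theorem}\label{thm:degree}
If a weighted compromise among $d$ criteria justifies $\rho$, then $dc(\rho)\leq d$. Equality holds if it is conflicting or multi-attribute.
\end{theorem}

In these two classes, the number of criteria is therefore the largest number of alternatives among which the DM can be robustly torn.

\section{Relation with the literature}\label{sec:lit}

On a finite set, a RUM generally does not determine the distribution of rankings (Fishburn, 1998). Turansick (2022) and Caradonna and Turansick (2024) characterize the data and the restrictions for which it does. Apesteguia, Ballester and Lu (2017) obtain uniqueness under single crossing. These results are ordinal, as is that of Petralia (2024), from which we take the question.

Petralia's model is related to our exceptional case. Given a preference $x_1\succ\dots\succ x_n$, his $i$-th compromise is the ranking $x_{i+1},\dots,x_n,x_i,\dots,x_1$. Place $x_j$ at $-2^{-j}$ on the real line. Any ideal point close enough to $x_{i+1}$ then induces exactly the $i$-th compromise. Hence every compromise-based RUM is the restriction to a finite set of a model as in Example~\ref{ex:line}. Our theorems need a continuum of alternatives, so they do not contain his.

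When the criteria are observed, the distribution of the weights is identified under suitable conditions by Ichimura and Thompson (1998), Gul and Pesendorfer (2006), and Gautier and Kitamura (2013). Lin (2026) extends uniqueness to random disappointment aversion, and shows that it can fail for weighted utility. Ge, Halpern, Kehne and Vorobeychik (2026) recover moments of the weights from few comparisons per voter. All these papers take the linear structure on the alternatives as given, whereas it is our main unknown. Berry and Haile (2009) and Fox and Gandhi (2009) allow unknown utility functions, and use a regressor that enters utility additively. Such a regressor supplies the scale that is missing here.

The closest precedent for Lemma~\ref{lem:rates} is Bhattacharya (2025), who builds on the symmetry condition of Daly and Zachary (1978). He considers utilities $h_j(a_j)+\varepsilon_j$, where $a_j$ is the money left after buying good $j$. He shows that a ratio of cross derivatives of choice probabilities equals a ratio of marginal utilities, and uses this for identification. We borrow that idea. In his model marginal utilities are not random. In ours they are, and differences of order $d-1$ are needed to isolate one realization. We know of no precedent for Lemma~\ref{lem:formula} or for Theorems~\ref{thm:main} and~\ref{thm:analytic}.

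Latent structure has also been recovered in other ways. Debreu (1958) derives one cardinal utility by assuming that binary probabilities increase with utility differences. Gul, Natenzon and Pesendorfer (2014) elicit subjective attributes within an extension of the Luce rule. Arias-Castro, Berenfeld and Kane (2023) prove the uniqueness of Euclidean configurations when each individual's whole ranking is observed.

The functional equation behind Theorem~\ref{thm:conic} is known as the equality problem for two-variable Cauchy means. Losonczi (2003) solved it under higher-order differentiability assumptions. Lovas, P\'ales and Zakaria (2020) showed that conics correspond to the quasi-arithmetic Cauchy means. Lemma~\ref{lem:curves} in the Appendix is a form of these results, and we prove it only for completeness. What Theorem~\ref{thm:conic} adds, besides the link with choice, is that one continuous derivative suffices and that the frontier need not be concave or convex. Lemma~\ref{lem:pivotal} is a local analytic version of the classical fact that a general hyperplane section of a nondegenerate irreducible variety spans the hyperplane (Harris, 1992).

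\section{Concluding remarks}\label{sec:end}

A DM who always used the same weights would reveal one ranking, and nothing about its ingredients. Under the conditions of Theorems~\ref{thm:main} and~\ref{thm:analytic}, variation in her weights reveals the ingredients cardinally, although the weights are never observed.

Several questions remain. We give no axioms for the existence of a weighted compromise. We use exact frequencies on a continuum of menus, and do not study estimation. We do not know the smallest menu size that suffices in Theorem~\ref{thm:main} when $d\geq3$. Finally, Theorem~\ref{thm:main}, Theorem~\ref{thm:conic} and Corollary~\ref{cor:all} leave open some pairs of non-analytic criteria, such as non-monotone pairs on an interval.

\section*{Appendix: Proofs}

Write $\hat u=(1,u)\colon X\to\R^{d+1}$, and let $W_u$ be the span of $1,u_1,\dots,u_d$. By Definition~\ref{def:model}(ii), no nonzero linear functional of $\hat u$ vanishes on a nonempty open set. For a frame $F$, put
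\[
G^u_i(F)=\det\bigl(\hat u(x_1),\dots,\hat u(x_d),\partial_{\xi_i}\hat u(x_i)\bigr).
\]
If $x_1,\dots,x_d$ form a full tie for $\beta$, then $z\mapsto\det(\hat u(x_1),\dots,\hat u(x_d),(1,z))$ is a nonzero multiple of $z\mapsto\beta\cdot(z-u(x_1))$. Hence $F$ is transversal if and only if all the $G_i^u(F)$ are nonzero, and then $r_{ij}=G^u_i/G^u_j$.

\begin{lemma}\label{lem:generic}
Let $E$ be a linear subspace of $\R^{d+1}$.
\begin{itemize}
\item[(a)] If $E$ is proper, then $\hat u(x)\notin E$ for a dense open set of $x$.
\item[(b)] If $E$ has codimension at least two, then $\hat u(x)$ and $\partial_\xi\hat u(x)$ are linearly independent modulo $E$ for a dense open set of $(x,\xi)$.
\item[(c)] Transversal frames form a dense open set.
\end{itemize}
\end{lemma}

\begin{proof}
All the conditions are open, and (a) follows from the remark above. For (b), choose independent linear functionals vanishing on $E$, and let $h,k\in W_u$ be their compositions with $\hat u$. The set where $k\neq0$ is dense and open. The gradient of $h/k$ cannot vanish on a ball in this set, since some $h-ck$ would then vanish there. So $\partial_\xi(h/k)(x)\neq0$ for a dense set of $(x,\xi)$, which gives (b). For (c), fix $i$. By (a) we can perturb the $x_j$ with $j\neq i$, one at a time, to make the $\hat u(x_j)$ independent. By (b) we can then perturb $(x_i,\xi_i)$ so that $G_i^u\neq0$. Intersect these $d$ dense open sets.
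\end{proof}

\pf{Lemma~\ref{lem:rates}}
Let $T=(-\epsilon,\epsilon)^d$ with $\epsilon$ small. For $t\in T$, the alternatives $x_j(t_j)$ form a full tie for a weight $\beta(t)$, which is continuous in $t$ and equals the weight of $F$ at $t=0$. Let $c(t)$ be their common utility. We may assume that the derivative of $s\mapsto\beta(t)\cdot u(x_j(s))$ has a fixed sign $\varsigma_j\in\{-1,1\}$ for all $t\in T$ and $|s|<\epsilon$. Note that $\varsigma_1=1$. Let $g_j(t)$ be this derivative at $s=t_j$.

By strict monotonicity along each segment, the map $t\mapsto(\beta(t),c(t))$ is injective. Apply the implicit function theorem to the equations $\beta\cdot u(x_j(t_j))=c$. It shows that this map is a homeomorphism onto an open set $O\subseteq\Sp\times\R$, and that its inverse $\tau$ is continuously differentiable with $\partial\tau_j/\partial c=1/g_j$. Let $\Lambda$ be the image under $\tau$ of the restriction to $O$ of $\mu\otimes\mathrm{Leb}$.

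Take a box $B$ with closure in $T$, an index $i$, and $s\in(a_i,b_i)$. Let $I(y)$ be the indicator of the event $\beta\cdot u(x_i(s))>\beta\cdot u(y)$. The score of $x_i(s)$ differs from those of the other members of each $A_{i,S}(s)$. So the integrand of $M_i(B)$ is the expectation of
\begin{equation}\label{eq:product}
I(x_1(a_1))\prod_{j\neq i}\bigl[I(x_j(a_j))-I(x_j(b_j))\bigr].
\end{equation}
Disregard the null set of weights that tie $x_i(s)$ with one of these alternatives. If \eqref{eq:product} is nonzero, the intermediate value theorem gives $t\in B$ with $t_i=s$ such that $\beta$ ties all the $x_j(t_j)$. Thus $\beta=\pm\beta(t)$. If $\beta=-\beta(t)$, utility decreases along the first segment, so $I(x_1(a_1))=0$. If $\beta=\beta(t)$ for some such $t$, then \eqref{eq:product} equals $\prod_{j\neq i}\varsigma_j$. The integrand is therefore
\[
\Bigl(\prod_{j\neq i}\varsigma_j\Bigr)\,\mu\{\beta(t):t\in B,\ t_i=s\}.
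\]
Integrate over $s$ and use Fubini's theorem. For each $\beta$ substitute $s=\tau_i(\beta,c)$, which is injective in $c$ and has derivative of absolute value $\varsigma_i/g_i$. We obtain
\begin{equation}\label{eq:flux}
M_i(B)=\varsigma_1\cdots\varsigma_d\int_B\frac{d\Lambda}{g_i}.
\end{equation}
If $\beta(0)$ is outside the support of $\mu$, then $\Lambda(B_\delta)=0$ for small $\delta$. Otherwise $\Lambda(B_\delta)>0$ for every small $\delta$. By continuity of the $g_j$, the ratio $M_j(B_\delta)/M_i(B_\delta)$ then tends to $g_i(0)/g_j(0)=r_{ij}(F)$.\qed

\pf{Lemma~\ref{lem:formula}}
We make the computation for all $d\geq2$, as it is needed again below. Let $k=\min\{2,d-1\}$. Call $(x_1,\dots,x_{d-1},\xi,\zeta)$ a \emph{base} for $u$ if
\[
\hat u(x_1),\ \dots,\ \hat u(x_{d-1}),\ \partial_\xi\hat u(x_1),\ \partial_\zeta\hat u(x_k)
\]
is a basis of $\R^{d+1}$. Let $\Delta$ be its determinant, and let $P(y)$ and $Q(y)$ be the last two coordinates of $\hat u(y)$ in this basis. Then $P$ and $Q$ span the members of $W_u$ that vanish at $x_1,\dots,x_{d-1}$. Put $\omega=P\,\nabla Q-Q\,\nabla P$. Computing in this basis gives
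\begin{equation}\label{eq:three}
\det\bigl(\hat u(x_1),\dots,\hat u(x_{d-1}),\hat u(y),w\bigr)=
\begin{cases}
-\Delta\,Q(y)&\text{if }w=\partial_\xi\hat u(x_1),\\
\phantom{-}\Delta\,P(y)&\text{if }w=\partial_\zeta\hat u(x_k),\\
\phantom{-}\Delta\,\omega(y)\cdot\eta&\text{if }w=\partial_\eta\hat u(y).
\end{cases}
\end{equation}

Now let $d\geq3$, $\xi=\xi_1$ and $\zeta=\xi_2$. If we did not have a base, the two derivative vectors would be proportional modulo $\hat u(x_1),\dots,\hat u(x_{d-1})$, and $r_{12}$ would not depend on $y$. So we have a base, and $P$ is the function described in the statement. By \eqref{eq:three}, $r_{12}=-Q/P$ and
\[
r_{d2}=\frac{\omega\cdot\eta}{P}=P\,\partial_\eta(Q/P)=-P\,\partial_\eta r_{12},
\]
as claimed.\qed

\pf{Theorem~\ref{thm:main}}
Call a list of $d$ alternatives \emph{active} if it is a full tie, under $u$, for a weight in the interior of the support of $\mu$. Call a frame active if its alternatives are. Active frames form a nonempty open set. Reversing $\xi_1$ if necessary, we may assume that the weight of an active transversal frame is in the support of $\mu$. The numbers $M_i(B)$ are the same in the two models.

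\emph{Step 1: $e=d$.} Suppose that $e<d$. By Lemma~\ref{lem:generic} there is an active frame, transversal for $u$, such that $v(x_1),\dots,v(x_{e+1})$ are affinely independent, $v(x_j)\neq v(x_1)$ for $j\neq1$, and $\partial_{\xi_1}v(x_1)\neq0$. For small $\delta$, the last two conditions ensure that the integrand of $M_1(B_\delta)$ is the expectation of \eqref{eq:product} computed under $(v,\nu)$. That product can be nonzero only if some affine hyperplane of $\R^e$ meets all the arcs $\{v(x_j(s)):|s|\leq\delta\}$. The first condition rules this out for small $\delta$. So $M_1(B_\delta)=0$, contradicting Lemma~\ref{lem:rates}.

\emph{Step 2: the rates agree.} Consider an active frame that is transversal for both $u$ and $v$. By Lemma~\ref{lem:rates} for $(u,\mu)$, the $M_i(B_\delta)$ are nonzero for small $\delta$. By the same lemma for $(v,\nu)$, the two models then have the same rates. Such frames are dense among the active ones. By continuity,
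\begin{equation}\label{eq:G}
G^u_iG^v_j=G^u_jG^v_i\qquad\text{at every active frame, for all }i,j.
\end{equation}

\emph{Step 3: the criteria are locally equivalent.} Let $y_0$ belong to an active list. Choose nonempty open sets $V_1,\dots,V_{d-1}$ and $V\ni y_0$ such that every list in $V_1\times\dots\times V_{d-1}\times V$ is active.

We claim that a dense set of lists in $V_1\times\dots\times V_{d-1}$ can be completed to a base for both $u$ and $v$. For $d\geq3$, apply Lemma~\ref{lem:generic}(a) to $x_3,\dots,x_{d-1}$, then (b) to $(x_2,\zeta)$, and then (b) to $(x_1,\xi)$. This shows that the bases for $u$ form a dense open set, and the same holds for $v$. For $d=2$, the rank assumption gives a base $(x_1,\xi,\zeta)$ for $u$ at a dense set of $x_1\in V_1$. If it were not a base for $v$, then $\partial_\chi v(x_1)=0$ for a nontrivial combination $\chi$ of $\xi$ and $\zeta$. At the frames $((x_1,\chi),(y,\eta))$ with $y\in V$ we would have $G_1^v=0$, hence $G_1^uG_2^v=0$ by \eqref{eq:G}. But both factors are nonzero for a dense open set of $(y,\eta)$, by Lemma~\ref{lem:generic}. The claim follows.

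Fix a common base. Let $P,Q,\omega$ be as in the preceding proof, and let $\tilde P,\tilde Q,\tilde\omega$ be their counterparts for $v$. By \eqref{eq:three} and \eqref{eq:G},
\[
P\tilde\omega=\tilde P\omega\quad\text{and}\quad Q\tilde\omega=\tilde Q\omega\qquad\text{on }V.
\]
By Lemma~\ref{lem:generic}, $P$, $\tilde P$ and $\omega$ are nonzero on a dense open subset of $V$. There, put $\lambda=\tilde P/P$. The two equations give $\tilde\omega=\lambda\omega$ and $\tilde Q=\lambda Q$. On the other hand,
\[
\tilde\omega=\lambda P\,\nabla(\lambda Q)-\lambda Q\,\nabla(\lambda P)=\lambda^2\omega .
\]
Hence $\lambda=1$. By continuity, $P=\tilde P$ and $Q=\tilde Q$ on $V$.

As the common base varies, the functions $P$ and $Q$ span $W_u$. Otherwise some nonzero $w\in\R^{d+1}$ would lie in the span of $\hat u(x_1),\dots,\hat u(x_{d-1})$ for a dense set of lists in $V_1\times\dots\times V_{d-1}$. This is impossible, because by Lemma~\ref{lem:generic}(a) the vectors $w,\hat u(x_1),\dots,\hat u(x_{d-1})$ are independent on a dense open set. So every member of $W_u$ agrees on $V$ with a member of $W_v$. Both spaces have dimension $d+1$ when restricted to $V$. Therefore $v=Lu+c$ on $V$, with $L$ invertible.

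\emph{Step 4: proof of (i).} Since $(u,\mu)$ is conflicting, Step 3 applies at every $y_0\in X$. The scores of a nonempty open set affinely span $\R^d$, so the local pairs $(L,c)$ agree on overlapping neighborhoods. As $X$ is connected, they all coincide.

\emph{Step 5: proof of (ii).} The pairs $(u,\mu)$ and $(u,\nu^L)$ have the same numbers $M_i(B)$. Take any transversal frame. The objects $O$, $\tau$ and $g_1>0$ depend only on $u$ and the frame, so by \eqref{eq:flux} the two pairs have the same measure $\Lambda$. Thus $\mu\otimes\mathrm{Leb}$ and $\nu^L\otimes\mathrm{Leb}$ agree on $O$, and $\mu$ and $\nu^L$ agree near the weight of the frame. The pivotal weights form an open set, which is covered by countably many such neighborhoods.\qed

\pf{Theorem~\ref{thm:analytic}}
We need a preliminary result.

\begin{lemma}\label{lem:pivotal}
If $u$ is analytic and $Du$ has rank at least two somewhere, then Lebesgue-almost every weight is pivotal.
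\end{lemma}

\begin{proof}
Fix $\beta_0\in\Sp$. By analyticity there is $x_0$ at which $Du$ has rank at least two and $h_0=\beta_0\cdot(u-u(x_0))$ has nonzero gradient. Say that its last partial derivative is nonzero. The analytic implicit function theorem gives an open ball $N\subseteq W_u$ around $h_0$ and a neighborhood $D\times J$ of $x_0$, with $D$ a ball in $\R^{m-1}$ and $J$ an interval, with the following properties. On $D\times J$ the rank of $Du$ is at least two, each $h\in N$ has nonzero gradient, and the zero set of $h$ is a graph
\[
Z_h=\{(z,\psi(h,z)):z\in D\},\qquad \psi\text{ analytic}.
\]
Let $r\leq d$ be the largest dimension of the span of $\hat u(Z_h)$ over $h\in N$. Choose $z_1,\dots,z_r$ such that the vectors $\hat u(z_l,\psi(h,z_l))$ are independent for some $h\in N$. By analyticity they are independent for almost every $h\in N$. If $r=d$, it follows that almost every weight near $\beta_0$ is pivotal. Since $\beta_0$ is arbitrary, it suffices to exclude $r<d$.

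Suppose that $r<d$. On some smaller ball $N_1\subseteq N$, these $r$ vectors are a basis of the span of $\hat u(Z_h)$. The members of $W_u$ that vanish on $Z_h$ then form a space of dimension at least two, which depends analytically on $h$. Shrinking $N_1$, choose such a member $k_h$, analytic in $h$ and not proportional to $h$. The analytic function $(h,x)\mapsto k_h(x)$ is not identically zero, and it vanishes on the connected smooth hypersurface $\{(h,x):h(x)=0\}$ of $N_1\times D\times J$. Hence
\[
k_h(x)=\lambda(h,x)\,h(x)^j
\]
for some $j\geq1$ and some analytic $\lambda$ that is not identically zero on that hypersurface.

Differentiate $j$ times with respect to $h$, in directions $f_1,\dots,f_j\in W_u$. The left side remains a member of $W_u$. On $Z_h$ the right side becomes $j!\,\lambda f_1\cdots f_j$. So multiplication by $\varphi=\lambda(h,\cdot)f_1\cdots f_{j-1}$ maps the space $W_u|_{Z_h}$ into itself. This space is finite dimensional and contains $1$, hence all powers of $\varphi$. Thus $\varphi$ satisfies a polynomial equation on $Z_h$. As $Z_h$ is connected, $\varphi$ is constant on $Z_h$.

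If $j=1$, then $\lambda(h,\cdot)$ equals a constant $c(h)$ on $Z_h$, and $c$ is analytic. Replacing $k_h$ by $k_h-c(h)h$, we may therefore assume that $j\geq2$. Choose $h$ such that $\lambda(h,\cdot)$ is not identically zero on $Z_h$. Then $\lambda(h,\cdot)f$ is constant on $Z_h$ for every $f\in W_u$, including $f=1$. So $u$ is constant on the hypersurface $Z_h$. This contradicts the rank condition.
\end{proof}

To prove the theorem, assume by symmetry that $e\leq d$. By Lemma~\ref{lem:pivotal}, the interior of the support of $\mu$ contains a pivotal weight, so an active list exists. By analyticity, $Du$ has rank at least two on a dense set. Steps 1--3 of the preceding proof need nothing more. They give $e=d$, and $v=Lu+c$ on a nonempty open set. By analyticity this identity holds on $X$. Step 5 shows that $\mu$ and $\nu^L$ agree on the pivotal weights. These have $\mu$-probability one, because $\mu$ has a density. Hence $\nu^L=\mu$.\qed

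\pf{Theorem~\ref{thm:conic}}
Write $[p,q]$ for the determinant of $p,q\in\R^2$, and put $A_u(s,t)=[u'(s),u(t)-u(s)]$. We shall use the equation
\begin{equation}\label{eq:E}
A_u(s,t)\,A_v(t,s)=A_v(s,t)\,A_u(t,s)\qquad\text{for all }s,t.
\end{equation}
It is preserved by a common change of parameter, and by invertible affine transformations of $u$ or of $v$.

\begin{lemma}\label{lem:curves}
Let $u$ and $v$ be analytic plane curves on an open interval, neither contained in a line, that satisfy \eqref{eq:E}. Then they are equivalent, or $u$ is contained in a conic.
\end{lemma}

\begin{proof}
By analyticity it suffices to prove the conclusion on a subinterval. Choose one on which $\Omega_u=[u',u'']$ and $\Omega_v=[v',v'']$ do not vanish. Taylor's formula gives
\[
\frac{A_u(s,s+h)}{A_u(s+h,s)}=1-\frac{\Omega_u'(s)}{3\,\Omega_u(s)}\,h+O(h^2).
\]
By \eqref{eq:E} this ratio is the same for $v$, so $\Omega_v/\Omega_u$ is constant. After a change of parameter and a linear transformation of $v$, we may assume that $\Omega_u=\Omega_v=1$. Then $u'''=-\kappa u'$ and $v'''=-\tilde\kappa v'$ for analytic functions $\kappa$ and $\tilde\kappa$.

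Write $\kappa(s+h)=k_0+k_1h+k_2h^2+k_3h^3+\cdots$. The function $y=A_u(s,\cdot)$ solves $y'''=-\kappa y'$, with $y(s)=y'(s)=0$ and $y''(s)=1$. Up to terms of order $h^6$, therefore,
\[
\frac{2A_u(s,s+h)}{h^2}=1-\frac{k_0}{12}h^2-\frac{k_1}{30}h^3+\Bigl(\frac{k_0^2}{360}-\frac{k_2}{60}\Bigr)h^4+\Bigl(\frac{k_0k_1}{420}-\frac{k_3}{105}\Bigr)h^5 .
\]
The same formula at the point $s+h$, with increment $-h$, gives
\[
\frac{2A_u(s+h,s)}{h^2}=1-\frac{k_0}{12}h^2-\frac{k_1}{20}h^3+\Bigl(\frac{k_0^2}{360}-\frac{k_2}{30}\Bigr)h^4+\Bigl(\frac{k_0k_1}{315}-\frac{k_3}{42}\Bigr)h^5 .
\]
Dividing,
\[
\frac{A_u(s,s+h)}{A_u(s+h,s)}=1+\frac{k_1}{60}h^3+\frac{k_2}{60}h^4+\Bigl(\frac{k_3}{70}+\frac{k_0k_1}{1680}\Bigr)h^5+O(h^6).
\]
Compare this with the expansion for $v$. The coefficients of $h^3$ show that $\kappa-\tilde\kappa$ is constant. Those of $h^5$ then give $(\kappa-\tilde\kappa)\kappa'=0$.

If $\kappa=\tilde\kappa$, then $W_u$ and $W_v$ are both the solution space of $y'''=-\kappa y'$, so $u$ and $v$ are equivalent. Otherwise $\kappa$ is constant. Then, after rescaling the parameter, $u$ is an affine image of $(\cos s,\sin s)$, $(s,s^2)$ or $(e^s,e^{-s})$, and lies on a conic.
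\end{proof}

For an opposition $(u,\mu)$ and $s\neq t$, define the \emph{slope}
\[
\sigma_u(s,t)=-\frac{u_2(t)-u_2(s)}{u_1(t)-u_1(s)}>0 .
\]
The slopes fill a nondegenerate interval $\Sigma_u$. For $s<t$, alternative $s$ is preferred exactly when $\beta_1/\beta_2<\sigma_u(s,t)$. So $\rho(s,\{s,t\})=\Phi(\sigma_u(s,t))$, where $\Phi$ is the distribution function of $\beta_1/\beta_2$. This function is continuous, and strictly increasing on $\Sigma_u$.

\smallskip
(i) Let $(v,\nu)$ be an opposition with the same binary probabilities. Then $\sigma_v=H\circ\sigma_u$ for an increasing homeomorphism $H\colon\Sigma_u\to\Sigma_v$. The gradient of $\sigma_u$ is a nonzero multiple of $(A_u(s,t),A_u(t,s))$, and likewise for $v$. Where the former does not vanish, the level set of $\sigma_u$ is a differentiable curve on which $\sigma_v$ is constant. So the two gradients are everywhere linearly dependent, which is \eqref{eq:E}. There are two cases.

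\emph{Case 1: $H$ is fractional linear on some nonempty open interval $\Sigma_0\subseteq\Sigma_u$.} Then there is an invertible linear image $w$ of $v$ such that $w(t)-w(s)$ is parallel to $u(t)-u(s)$ whenever $\sigma_u(s,t)\in\Sigma_0$. Call a value of $\sigma_u$ \emph{good} if this parallelism holds for one pair with that slope. Since $\sigma_v=H\circ\sigma_u$, it then holds for all such pairs.

By Cauchy's mean value theorem, $-u_2'/u_1'$ takes a value in $\Sigma_0$. So there is a nondegenerate interval $J$ all of whose pairs have good slopes. After multiplying $w$ by a nonzero scalar and translating it, we may assume that $w=u$ at two points $a,b\in J$. Let $s\in J$ be such that $u(s)$ is not collinear with $u(a)$ and $u(b)$. Then $w(s)$ and $u(s)$ are the intersection of the same two lines, so they are equal. Such $s$ are dense, hence $w=u$ on $J$.

Enlarge $J$ to a maximal interval on which $w=u$, and suppose that it has an endpoint $s_0\in X$. The slopes $\sigma_u(s_0,t)$ with $t\in J\setminus\{s_0\}$ are good. They fill a nondegenerate interval, because $u(J)$ is not contained in a line. Choose $t_1,t_2\in J$ giving distinct interior points of that interval. For $s$ near $s_0$, the slopes $\sigma_u(s,t_1)$ and $\sigma_u(s,t_2)$ are good and distinct, so again $w(s)=u(s)$. This contradicts maximality. Hence $w=u$ on $X$, and $v$ is equivalent to $u$.

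\emph{Case 2: $H$ is fractional linear on no nonempty open interval.} We show that $u$ and $v$ are then analytic in a suitable parameter. Fix $s_0\in X$. By Lemma~\ref{lem:generic}(b), $A_u(t,s_0)A_v(t,s_0)\neq0$ for a dense set of $t$. For each such $t$ define a one-form in the variables $(p,q)\in\R^2\times\R^2$ by
\[
\alpha_t=\frac{[dp,\,u(t)-p]}{[u'(t),\,p-u(t)]}-\frac{[dq,\,v(t)-q]}{[v'(t),\,q-v(t)]} .
\]
It is analytic near $z_0=(u(s_0),v(s_0))$. By \eqref{eq:E}, it annihilates the tangent of the curve $s\mapsto(u(s),v(s))$ for $s$ near $s_0$.

Suppose that the covectors $\alpha_t(z_0)$ span a space of dimension at most two. Their $dp$-parts span a plane, and so do their $dq$-parts, since neither curve lies in a line. Hence the $dq$-part is an invertible linear function of the $dp$-part. So there is an invertible $L$ such that $v(t)-v(s_0)$ is parallel to $L(u(t)-u(s_0))$ for a dense set of $t$, and thus for all $t$. Then $H$ is fractional linear on the nondegenerate interval $\{\sigma_u(s_0,t):t>s_0\}$, a contradiction.

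Therefore three of the forms $\alpha_t$ are independent near $z_0$. Their common kernel is an analytic field of lines, to which the curve $(u,v)$ is tangent. So near $s_0$ the curve lies in an integral curve of this field, which is an analytic submanifold. Since $u_1'>0$, the functions $u_2$ and $v$ are analytic functions of $u_1$ near $u_1(s_0)$. As $s_0$ is arbitrary, $u$ and $v$ are analytic everywhere when $u_1$ is taken as the parameter. Because $u$ is not contained in a conic, Lemma~\ref{lem:curves} shows that $u$ and $v$ are equivalent.

\smallskip
(ii) By Definition~\ref{def:model}(ii), $u(X)$ is not contained in a union of two lines. So the conic is an ellipse, a parabola or a hyperbola. Thus $u$ is an affine image of $(\cos\ell,\sin\ell)$, $(\ell,\ell^2)$ or $(e^\ell,e^{-\ell})$, for a continuously differentiable $\ell\colon X\to\R$ with $\ell'>0$. On each of these curves, a chord is parallel to the tangent at the mean of the two parameters, and the tangent turns strictly monotonically. Hence $\sigma_u(s,t)=\Theta(\ell(s)+\ell(t))$ for a continuous, strictly monotone $\Theta$.

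Take any $\lambda>0$ if $\Theta$ is increasing, and any $\lambda<0$ otherwise. Put
\[
w=-\lambda^{-1}\bigl(e^{-\lambda\ell},\,e^{\lambda\ell}\bigr),\qquad v=(2w_1-w_2,\ 2w_2-w_1).
\]
Then $v_1'>0>v_2'$, $\sigma_w(s,t)=e^{\lambda(\ell(s)+\ell(t))}$, and $\sigma_v=(1+2\sigma_w)/(2+\sigma_w)$. So $\sigma_v=H\circ\sigma_u$ for an increasing homeomorphism $H$ onto an interval $\Sigma_v\subseteq(1/2,2)$. Extend $\Phi\circ H^{-1}$ from $\Sigma_v$ to a continuous distribution function on $(0,\infty)$. Let $\nu$ be the distribution of nonnegative weights under which $\beta_1/\beta_2$ has this distribution function. Then $(v,\nu)$ is an opposition.

The choice from a menu is determined by the position of $\beta_1/\beta_2$ among the finitely many slopes of pairs in that menu. This position has the same distribution in the two models, so their choice probabilities coincide. Finally, $W_v$ is the span of $1,e^{\lambda\ell},e^{-\lambda\ell}$, and these spans differ for different $|\lambda|$.\qed

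\pf{Corollary~\ref{cor:all}}
By Theorem~\ref{thm:main} the numbers of criteria agree. By the same theorem and analyticity, we may assume that $d=2$ and that $Du$ has rank at most one everywhere. Identity \eqref{eq:G} holds on an open set of frames, hence for all frames. If $\partial_\xi u(x)=0$, it gives $G_2^uG_1^v=0$ at every frame $((x,\xi),(y,\eta))$. By Lemma~\ref{lem:generic}, this forces $\partial_\xi v(x)=0$.

Near a point where $Du\neq0$, choose analytic coordinates in which $u$ depends only on the first coordinate. Then so does $v$, and \eqref{eq:G} becomes \eqref{eq:E}. By Lemma~\ref{lem:curves}, on an open set either $v=Lu+c$ with $L$ invertible, or $u$ satisfies a nontrivial quadratic equation. Either identity extends to $X$ by analyticity.\qed

\pf{Theorem~\ref{thm:degree}}
Uniform tie-breaking can be implemented on any finite set by an independent random ranking. So $q(x;Y,Z)>0$ implies that some weight ranks $Y$ weakly above $x$ and $Z$ weakly below $x$. By compactness of $\Sp$, the scores of a revealed tied list therefore lie in an affine hyperplane. For $k>d$, Lemma~\ref{lem:generic}(a) shows that such lists have empty interior in $X^k$. Hence $dc(\rho)\leq d$.

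If the model is conflicting, an active list exists by definition. If it is multi-attribute, one exists by Lemma~\ref{lem:pivotal}. In both cases, the lists of alternatives of active transversal frames form a nonempty open subset of $X^d$. Take such a frame, tied by a weight $\beta$ in the support of $\mu$. For small $\delta$ and each $j\geq2$, label the points $x_j\pm\delta\xi_j$ as $y_j$ and $z_j$ so that
\[
\beta\cdot u(y_j)>\beta\cdot u(x_1)>\beta\cdot u(z_j).
\]
These inequalities persist on a neighborhood of $\beta$, which has positive probability. So the list is revealed tied, and $dc(\rho)=d$.\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Apesteguia, J., M. A. Ballester and J. Lu (2017). Single-crossing random utility models. \emph{Econometrica} 85, 661--674.

Arias-Castro, E., C. Berenfeld and D. Kane (2023). Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding. arXiv:2310.00211.

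Berry, S. T. and P. A. Haile (2009). Nonparametric identification of multinomial choice demand models with heterogeneous consumers. NBER Working Paper 15276.

Berry, S. T. and A. Pakes (2007). The pure characteristics demand model. \emph{International Economic Review} 48, 1193--1225.

Bhattacharya, D. (2025). Integrability and identification in multinomial choice models. \emph{Journal of Economic Theory} 223, 105938.

Block, H. D. and J. Marschak (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press.

Caradonna, P. P. and C. Turansick (2024). Identifying restrictions on the random utility model. arXiv:2408.06547.

Daly, A. and S. Zachary (1978). Improved multiple choice models. In \emph{Determinants of Travel Choice}. Saxon House.

Debreu, G. (1958). Stochastic choice and cardinal utility. \emph{Econometrica} 26, 440--444.

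Fishburn, P. C. (1998). Stochastic utility. In \emph{Handbook of Utility Theory}, vol.~1. Kluwer.

Fox, J. T. and A. Gandhi (2009). Identifying heterogeneity in economic choice models. NBER Working Paper 15147.

Gautier, E. and Y. Kitamura (2013). Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica} 81, 581--607.

Ge, L., D. Halpern, G. Kehne and Y. Vorobeychik (2026). Linear social choice with few queries: a moment-based approach. arXiv:2603.19510.

Gul, F., P. Natenzon and W. Pesendorfer (2014). Random choice as behavioral optimization. \emph{Econometrica} 82, 1873--1912.

Gul, F. and W. Pesendorfer (2006). Random expected utility. \emph{Econometrica} 74, 121--146.

Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.

Ichimura, H. and T. S. Thompson (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. \emph{Journal of Econometrics} 86, 269--295.

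Lin, Y.-H. (2026). On the (non-)uniqueness of random non-expected utility. arXiv:2607.15790.

Losonczi, L. (2003). Equality of two variable Cauchy mean values. \emph{Aequationes Mathematicae} 65, 61--81.

Lovas, R. L., Zs. P\'ales and A. Zakaria (2020). Characterization of the equality of Cauchy means to quasiarithmetic means. \emph{Journal of Mathematical Analysis and Applications} 484, 123700.

Petralia, A. E. (2024). Compromise-based random utility models. arXiv preprint, first posted August 2024.

Turansick, C. (2022). Identification in the random utility model. \emph{Journal of Economic Theory} 203, 105489.

\endgroup
\end{document}
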